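# Parallel Linear Search with no Coordination and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Korman and Rodeh study $k$ non-coordinating searchers who look for a treasure placed uniformly at random in one of $M$ boxes, ordered by importance. They show that the best speed-up tends to $k(k+1)/(3k-1)$ as $M\to\infty$, and attain it with searchers that remember every box they opened. They also give a simplified algorithm that stores only a counter and has speed-up $k/3$.

We ask how much memory each of these two values requires. A searcher is modelled as a probabilistic automaton with $S$ states and no external clock. For every fixed $k\ge2$, as $M\to\infty$, we prove that the best speed-up tends to $k/3$ if and only if $S\to\infty$ and $S/M\to0$, and that it tends to $k(k+1)/(3k-1)$ if and only if $S/M\to\infty$. Thus $k/3$ is the limiting value for every memory size between $\omega(1)$ and $\log_2M-\omega(1)$ bits, while $\log_2M+\omega(1)$ bits are necessary and sufficient for the optimum. We also determine, up to factors depending on $k$, the distance from $k/3$ at both ends of its range.

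## 1 Introduction

In a *non-coordinating* algorithm, several searchers run one randomized program with independent coins and never exchange information. Fraigniaud, Korman and Rodeh [4] proposed such algorithms for linear search, because the crash of one searcher requires no reaction from the others. The price is duplicated work, of two kinds. A searcher may open a box that someone else has opened, and it may open a box that it has opened itself. Only the second kind can be avoided by spending memory.

We work in the setting of Korman and Rodeh [7]. There are $M$ boxes, and $T_x$ is the first time at which one of $k$ searchers opens box $x$. This time is compared with $x$, the time taken by a lone searcher who scans the boxes in order. For a uniformly placed treasure, an algorithm $A$ has
$$
\theta_A=\frac1M\sum_{x=1}^M\frac{\mathbb E[T_x]}{x},
$$
and its *speed-up* is $1/\theta_A$. (In [7] the speed-up is introduced as the mean of $x/\mathbb E[T_x]$, but the proofs there concern $1/\theta_A$. The two differ: the former is about $\ln M$ for one searcher scanning backwards.)

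The main result of [7] is that the least possible $\theta_A$ tends to
$$
\theta^*=\frac{3k-1}{k(k+1)}.
$$
At step $t$, the optimal algorithm opens a uniformly chosen box among those in $\{1,\dots,\min(kt,M)\}$ that it has not yet opened. This takes $\Omega(M)$ bits. Allowing repetitions reduces the memory to a counter and gives $\theta_A\to3/k$. The loss is considerable for small teams: the speed-up of two searchers falls from $6/5$ to $2/3$.

These two algorithms do not tell us what memory is needed for. Is $k/3$ a feature of one simplification, or a barrier for all forgetful searchers? If it is a barrier, how much memory breaks it?

### 1.1 Our Results

Fix $k\ge2$. Let $\theta(S,M)$ be the infimum of $\theta_A$ over searchers with at most $S$ states, that is, $\log_2S$ bits of memory. As in [7], a step counter is charged as memory. The program is free, and may depend on $k$ and $M$.

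**Theorem 1.** *Fix $k\ge2$, let $S=S(M)\ge1$, and let $M\to\infty$.*

1. *$\theta(S,M)\to3/k$ if and only if $S\to\infty$ and $S/M\to0$.*
2. *$\theta(S,M)\to\theta^*$ if and only if $S/M\to\infty$.*

For example, $\log\log M$ bits are asymptotically as good as $0.99\log_2M$ bits. The whole improvement from $k/3$ to the optimum takes place at $\log_2M\pm O(1)$ bits. The next theorem describes the transitions.

**Theorem 2.** *For each $k\ge2$ there are constants $c,C,\sigma_0>0$ such that the following hold for each fixed $S$ or $\sigma$ and all sufficiently large $M$.*

1. *For $S\ge1$,*
$$\frac cS\le\theta(S,M)-\frac3k\le\frac CS.$$
2. *For $0<\sigma\le\sigma_0$,*
$$c\,\sigma\ln^2\frac1\sigma\le\frac3k-\theta(\sigma M,M)\le C\sigma\ln^2\frac1\sigma.$$
3. *For $\sigma\ge1$,*
$$e^{-C\sigma}\le\theta(\sigma M,M)-\theta^*\le\begin{cases}C/\sigma^2&k\ge3,\\ C\ln(2\sigma)/\sigma^2&k=2.\end{cases}$$

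The first two estimates are tight up to constants. The third locates the threshold, but we do not determine the true rate in it.

Two simple algorithms give the positive results. The first approaches $k/3$ with a number of states that does not depend on $M$. It replaces the counter by a coarse random clock.

> **Algorithm 1 ($n+1$ states).** Let $m_i=\lceil Mi^2/n^2\rceil$. Let $d_0=m_1$, and $d_i=(m_{i+1}-m_i)/k$ for $1\le i<n$. Start in state $0$, and at every step:
>
> - In state $0$, open a box $x\le m_1$ chosen with probability proportional to $x^{-1/2}$. In state $i\ge1$, open a uniformly chosen box of $\{1,\dots,m_i\}$.
> - If the state is $i<n$, move to state $i+1$ with probability $1/d_i$, independently of the box.

The second approaches the optimum, although it makes just one random choice.

> **Algorithm 2 ($rM$ states).** Choose uniformly one of $r$ fixed orders of the boxes, constructed in Section 5.3, and open the boxes in that order.

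Already with $r=2$, that is, one coin flip and a counter, two searchers have speed-up above $1.12$ for large $M$.

The main work is in the impossibility results. The next state of a searcher may depend on the box it just opened, so even a small automaton can correlate its choices in complicated ways. We handle this by cutting loops out of its run. Once the rest of the run is fixed, the loops that begin by opening a given box occur in independent geometric numbers, and so they cover that box no more efficiently than independent sampling does.

To show that $O(M)$ states cannot be optimal, we use a feature of the optimal solution of [7]. It postpones important boxes with small but positive probabilities, on arbitrarily many scales. We show that each scale costs $\Omega(M)$ states.

### 1.2 Related Work

Non-coordinating linear search was introduced in [4] for an adversarial treasure. The results of [4, 7] were extended to general prior distributions in [5, 8]. The logarithmic-memory algorithms of [7, 8] sample with replacement, and approach the optimum only as $k\to\infty$. We know of no earlier memory lower bound for the problem of [7].

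For search in the plane, lower bounds on memory were proved by Feinerman and Korman [3] and by Lenzen, Lynch, Newport and Radeva [10]. Those results concern the order of growth of the speed-up of mobile agents. Ours concern its exact value when boxes can be accessed freely.

The best strategy with one state is the known square-root rule of memoryless guessing; see Boztaş [2] and Salamatian et al. [13]. Merhav [12] studies finite-state guessers at the level of guessing exponents. Menuhin and Naor [11] determine the memory needed to generate a permutation that is hard to predict. Their generator is told the step number, and may never repeat an output.

We borrow several ideas. The matrix representation and the function $\mathrm{OPT}$ come from [4, 7]. The allocation $h$ in Section 4.1 is an instance of Koopman's optimal distribution of search effort [6]. Section 3 is inspired by the independence of the loops erased from a Markov chain, as in Wilson's algorithm [14] and the theory of loop soups [9]. Appendix A.1 adapts the martingale method of Aldous and Shepp [1] for bounding the accuracy of a Markovian clock.

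## 2 Preliminaries

### 2.1 Setup

A searcher with $S$ states is given by an initial distribution on states and, for each state, a distribution on pairs consisting of a box and a next state. At step $i\ge1$ it draws a pair from the distribution of its current state $X_{i-1}$, opens the box, and moves to the state $X_i$. The probabilities are arbitrary real numbers. The $k$ searchers are independent copies of one automaton. We let them run forever, ignoring the treasure.

Throughout, $k\ge2$ is fixed. The positive constants $c,C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $k$. We write $\mathbb E[Y;F]$ for $\mathbb E[Y\mathbf 1_F]$.

### 2.2 From Automata to Matrices

Consider the first $t$ steps of a single searcher. We use three quantities:

- $N(x,t)$ is the probability that box $x$ is not opened.
- $Z(x,t)$ is the expected number of times that $x$ is opened.
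- $W(t)$ is the expected number of *wasted* steps, those that open a box this searcher has opened before.

Then
$$
\mathbb E[T_x]=\sum_{t\ge0}N(x,t)^k,\qquad \sum_xZ(x,t)=t,\qquad \sum_x\bigl(1-N(x,t)\bigr)=t-W(t).
$$

### 2.3 One State

We recall the square-root rule, which gives $\theta(1,M)\to4/k$. If every step opens $x$ with probability $q_x$, then $\mathbb E[T_x]=1/(1-(1-q_x)^k)$. This lies between $1/(kq_x)$ and $1+1/(kq_x)$. By Cauchy–Schwarz,
$$
\sum_x\frac1{xq_x}\ge\Bigl(\sum_xx^{-1/2}\Bigr)^2=(4+o(1))M,
$$
with equality when $q_x$ is proportional to $x^{-1/2}$.

### 2.4 From Matrices to Functions

Set $N(0,t)=0$. For $0<u<1$ and $\tau>0$, define $\tilde N(u,\tau)=N(\lfloor Mu\rfloor,\lfloor M\tau\rfloor)$. Since $1/u\le M/x$ when $\lfloor Mu\rfloor=x$,
$$
\theta_A\ge\int_0^\infty\!\!\int_0^1\frac{\tilde N(u,\tau)^k}{u}\,du\,d\tau. \tag{1}
$$

For $\tau\le1$, the optimal function of [7] is
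$$
\mathrm{OPT}(u,\tau)=\min\bigl(1,\alpha(\tau)u^{1/(k-1)}\bigr),\qquad
\alpha(\tau)=\begin{cases}(k\tau)^{-1/(k-1)}&\tau\le1/k,\\[2pt] \frac{k}{k-1}(1-\tau)&\tau\ge1/k.\end{cases}
$$
The function $\alpha$ is continuous and strictly decreasing. We use two integrals computed in [7]:
$$
\int_0^1(1-\mathrm{OPT})\,du=\tau,\qquad\int_0^1\!\!\int_0^1\frac{\mathrm{OPT}^k}{u}\,du\,d\tau=\theta^*. \tag{2}
$$

## 3 Cutting Loops out of a Run

The *return time* of step $i$ is
$$
\rho_i=\min\{\ell\ge1:X_{i-1+\ell}=X_{i-1}\},
$$
or $\infty$ if there is no return. Both lemmas of this section concern a single searcher, and neither involves the order of the boxes.

Independent sampling with small probabilities gives $N\approx e^{-Z}$. The inequality $N\ge e^{-Z}$ is equivalent to the family of linear inequalities $e^yN\ge1+y-Z$ for $y\ge0$. The first lemma says that every automaton with few states nearly satisfies them.

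**Lemma 1.** *Consider a searcher with at most $S$ states, and integers $H\ge1$ and $B\ge4$. There are numbers $\delta(x,t)\ge0$ with*
$$
\sum_{x=1}^M\sum_{t=1}^H\delta(x,t)\le9BSH
$$
*such that, for every box $x$, every $1\le t\le H$ and every $0\le y\le B/4-1$,*
$$
e^yN(x,t)\ge1+y-Z(x,t)-\delta(x,t)-e^{-B/4}.
$$

*Proof.* Fix $x$, and read the run from left to right. Treat the first unread step $i$ as follows.

- If it does not open $x$, it is a *kept step*.
- If it opens $x$ and $\rho_i\le H$, the $\rho_i$ steps up to the return form a *cut*. Continue reading after the cut.
- If it opens $x$ and $\rho_i>H$, the reading *fails* and stops.

Let $F_t$ be the event that at least $t$ steps are kept. On $F_t$, let $C_t$ be the number of cuts before the $t$-th kept step. The first $t$ steps of the run avoid $x$ exactly when $F_t$ holds and $C_t=0$.

*The distribution of the cuts.* Let $g(s)$ be the probability that a run from state $s$ begins with a cut. Cuts and kept steps end at stopping times, and a cut ends in the state where it began.

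Prescribe $t$ kept steps, taken from states $s_1,\dots,s_t$, and prescribe that $c_j$ cuts come immediately before the $j$-th of them. By the strong Markov property, the probability of this is $\prod_jg(s_j)^{c_j}$ times a factor that does not depend on the $c_j$. So, given the kept steps, $C_t$ is a sum of independent geometric variables, and
$$
N(x,t)=\mathbb E[e^{-\Lambda};F_t],\qquad\text{where }\Lambda=-\sum_{j=1}^t\ln(1-g(s_j)).
$$

A geometric variable that vanishes with probability $e^{-\lambda}$ is at least $m$ with probability $(1-e^{-\lambda})^m$. This is at least the probability that $m$ independent unit exponentials have sum at most $\lambda$. Hence the geometric variable stochastically dominates a Poisson variable of mean $\lambda$.

It follows that, given the kept steps, $C_t$ dominates a Poisson variable $P$ of mean $\Lambda'=\min(\Lambda,B/4)$. Also,
$$
\mathbb E(P-B)_+\le2^{-B}\,\mathbb E\,2^P=2^{-B}e^{\Lambda'}\le e^{-B/4}.
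$$
So the conditional mean of $\min(C_t,B)$ is at least $\Lambda'-e^{-B/4}$. Since $1+y\le B/4$, we have $e^{y-\Lambda}\ge1+y-\Lambda'$. Therefore
$$
e^yN(x,t)\ge\mathbb E\bigl[1+y-\min(C_t,B);F_t\bigr]-e^{-B/4}. \tag{3}
$$

*The time spent in cuts.* Let $D_x$ be the sum of $\min(\rho_i,H)$ over the steps $i\le2H$ that open $x$. For the steps taken from any one state, the intervals $(i-1,\,i-1+\min(\rho_i,H)]$ are disjoint subsets of $(0,3H]$. Thus, in every run,
$$
\sum_xD_x\le3SH. \tag{4}
$$

Let $G$ be the event $D_x<H$. We claim that on $G$ the event $F_H$ holds, and the cuts before the $H$-th kept step have total length at most $D_x$. Indeed, while fewer than $H$ steps have been kept and the cuts have total length below $H$, the first unread step has index at most $2H$. A failure there would contribute $H$ to $D_x$, which is impossible on $G$. A cut there contributes its length to $D_x$. The claim follows by induction.

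On $G$, let $L_t$ count those of the first $B$ cuts that precede the $t$-th kept step but begin after step $t$ of the run. Every cut begins by opening $x$, so
$$
\mathbb E[\min(C_t,B);G]\le Z(x,t)+\mathbb E[L_t;G].
$$
A cut between kept steps $j-1$ and $j$, with $j\le H$, begins no later than step $j+D_x$. It is counted in $L_t$ only for $j\le t<j+D_x$. Hence $\sum_{t\le H}L_t\le BD_x$ on $G$.

Outside $G$, the variable $(1+y-\min(C_t,B))\mathbf 1_{F_t}$ is at least $-B\ge1+y-2B$. So (3) gives the required inequality with
$$
\delta(x,t)=\mathbb E[L_t;G]+2B\Pr[D_x\ge H].
$$
By Markov's inequality, $\sum_{t\le H}\delta(x,t)\le3B\,\mathbb E[D_x]$. Summing over $x$ and using (4) completes the proof. ∎

The second lemma says that a searcher who rarely repeats a box rarely repeats a state.

**Lemma 2.** *Let $R(n)$ be the expected number of steps $i\le n$ with $\rho_i\le n$. Then*
$$
R(n)\le W(2n)+\sqrt{2M\,W(2n)}.
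$$

*Proof.* Fix $x$. For a run from state $s$, let $q(s)$ be the probability that the first step opens $x$. Let $g(s)\le q(s)$ be the probability that it opens $x$ and has return time at most $n$. Let $V_m(s)$ be the expected number of openings of $x$ in $m$ steps.

Let $I_i$ indicate that $x$ was not opened before step $i$, and put
$$
Y_x=\sum_{i\le n}I_i\,g(X_{i-1}).
$$
Then $\sum_x\mathbb E[Y_x]$ is the expected number of steps $i\le n$ that have $\rho_i\le n$ and are not wasted. It is at least $R(n)-W(2n)$.

Suppose that step $i\le n$ is the first to open $x$, and that $\rho_i\le n$. Every opening of $x$ in the $n-i+1$ steps after the return is wasted, and occurs by time $2n$. So the expected number of steps wasted on $x$ by time $2n$ is at least
$$
\sum_{i\le n}\mathbb E\bigl[I_i\,g(X_{i-1})V_{n-i+1}(X_{i-1})\bigr]
=\mathbb E\sum_{i\le j\le n}I_i\,g(X_{i-1})\,q(X_{j-1})\ge\tfrac12\mathbb E[Y_x^2].
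$$
The equality is the Markov property at time $i-1$. Summing over $x$ and applying Cauchy–Schwarz gives $2M\,W(2n)\ge(\sum_x\mathbb E[Y_x])^2$. ∎

## 4 Upper Bounds

This section bounds the speed-up from above, that is, $\theta_A$ from below.

### 4.1 The Optimal Function with Replacement

Define
$$
\gamma(\tau)=\begin{cases}k\tau&\tau\le1/k,\\ e^{k\tau-1}&\tau\ge1/k,\end{cases}\qquad
h(u,\tau)=\frac1k\max\Bigl(0,\ln\frac\gamma u\Bigr),\qquad
w(u,\tau)=\frac{e^{-kh}}u=\min\Bigl(\frac1u,\frac1\gamma\Bigr).
$$
The function $e^{-h}$ is the limit of the matrix of the counter algorithm of [7]. We have $\gamma\ge k\tau$, $wh=h/\gamma$ and $\int_0^1h\,du=\tau$. Also, $\int_0^1w\,du$ equals $1+\ln(1/\gamma)$ for $\gamma\le1$, and $1/\gamma$ otherwise. Its integral over $\tau$ is $3/k$. So $\Psi=w+kh/\gamma$ satisfies
$$
\int_0^\infty\!\!\int_0^1\Psi\,du\,d\tau=\frac3k+\int_0^\infty\frac{k\tau}\gamma\,d\tau<\infty. \tag{5}
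$$
Finally, convexity of the $k$-th power gives
$$
\frac{\tilde N^k}u=w\,(e^h\tilde N)^k\ge w+kw\,(e^h\tilde N-1). \tag{6}
$$

### 4.2 Fewer States than Boxes

**Claim 1.** *There is $\sigma_0>0$ such that, for all $M$ and all $1/M\le\sigma\le\sigma_0$, every searcher with at most $\sigma M$ states has*
$$
\theta_A\ge\frac3k-C\sigma\ln^2\frac1\sigma.
$$

*Proof.* Let $L=\ln(1/\sigma)$ and $\tau_1=(1+L)/k$, so that $\gamma(\tau_1)=1/\sigma$. We work in the region $U=[\sigma,1)\times[\sigma,\tau_1]$, where $h\le2L/k\le L$.

Set $B=\lceil4L\rceil+4$. For $(u,\tau)\in U$, let $x=\lfloor Mu\rfloor$ and $t=\lfloor M\tau\rfloor$. Apply Lemma 1 with $y=h(u,\tau)$, and with $H$ the power of two satisfying $H/2<t\le H$. By (6), together with $wh=h/\gamma$ and $w\le1/\gamma$,
$$
\frac{\tilde N^k}u\ge\Psi-\frac k\gamma\bigl(Z(x,t)+\delta(x,t)+\sigma\bigr).
$$
We integrate each term over $U$.

1. The integral of $\Psi$ outside $U$ is $O(\sigma L^2)$. For $u<\sigma$, use $\int_0^\infty\Psi\,d\tau=O(1+\ln^2(1/u))$. For the other parts, $\int_0^1\Psi\,du$ equals $2+\ln(1/(k\tau))$ when $\tau<\sigma$, and $(1+k\tau)/\gamma$ when $\tau>\tau_1$. Each contributes $O(\sigma L)$.
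2. Since $\sum_xZ(x,t)=t$, the term with $Z$ costs at most $\int_0^\infty(k\tau/\gamma)\,d\tau$.
3. We have $k/\gamma\le1/\tau\le2M/H$, and each pair $(x,t)$ occupies area at most $M^{-2}$. So each value of $H$ makes the term with $\delta$ cost at most $(2M/H)\,M^{-2}\cdot9B\sigma MH=18B\sigma$. There are $O(L)$ values of $H$, for a total of $O(\sigma L^2)$.
4. The last term costs at most $\sigma\ln(\tau_1/\sigma)=O(\sigma L)$.

The claim follows from (1) and (5). ∎

A searcher with a bounded number of states loses more, because it cannot tell the time accurately. The following is proved in Appendix A.1.

**Claim 2.** *For fixed $S$ and all large $M$, every searcher with at most $S$ states has $\theta_A\ge3/k+c/S$.*

### 4.3 Linearly Many States

A nearly optimal algorithm wastes few steps, and its matrix is close to $\mathrm{OPT}$. We prove this in Appendix A.2, in the following form.

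**Claim 3.** *Every algorithm satisfies*
$$
\theta_A-\theta^*+O\Bigl(\frac{\ln M}M\Bigr)\ge\int_{1/M}^1\alpha^{k-1}\Bigl[\frac{kW(\lfloor M\tau\rfloor)}M+\int_0^1(\tilde N-\mathrm{OPT})^2du\Bigr]d\tau.
$$

These two properties together force many states.

**Claim 4.** *There is $\epsilon_0>0$ such that, for fixed $0<\epsilon\le\epsilon_0$ and all large $M$, every searcher with $\theta_A\le\theta^*+\epsilon$ has at least $cM\ln(1/\epsilon)$ states.*

*Proof.* Let $n=\lfloor M/10\rfloor$. Let $d(x)$ be the probability that $x$ is opened at least twice in the first $6n$ steps, with $d(0)=0$. Put
$$
\Delta(u)^2=\int_{0.05}^{0.5}(\tilde N-\mathrm{OPT})^2\,d\tau.
$$
Since $W$ is nondecreasing, Claim 3 gives $W(6n)\le C\epsilon M$. With Lemma 2 and $\sum_xd(x)\le W(6n)$, we get
$$
R(2n)\le C\sqrt\epsilon\,M,\qquad\int_0^1\bigl(\Delta(u)^2+d(\lfloor Mu\rfloor)\bigr)du\le C\epsilon. \tag{7}
$$

*A box that is rarely postponed needs rarely visited states.* For a state $s$, let $\nu_s$ be the first time $t\in[n,2n)$ with $X_t=s$, or $\infty$ if there is none. Let $p(s)=\Pr[\nu_s<\infty]$. Let $E_x$ be the event that $x$ is first opened at a step in $(2n,5n]$. We show that every box $x$ satisfies
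$$
\sum_{s:\,p(s)<2N(x,n)}p(s)\ \ge\ n\Pr[E_x]-n\,d(x)-R(2n). \tag{8}
$$

Let $K\le n$ be the number of states with $\nu_s<\infty$. If a time $t\in[n,2n)$ is not the last visit to its state in this window, then $\rho_{t+1}\le n$. So $\mathbb E[n-K]\le R(2n)$, and
$$
\sum_s\Pr[\nu_s<\infty,\ E_x]=\mathbb E[K;E_x]\ge n\Pr[E_x]-R(2n). \tag{9}
$$

Suppose that $p(s)\ge2N(x,n)$. Then
$$
\Pr[\nu_s<\infty,\ x\text{ not opened by time }\nu_s]\le N(x,n)\le\Pr[\nu_s<\infty,\ x\text{ opened by time }\nu_s].
$$
Multiply by the probability that a run from $s$ opens $x$ within $4n$ steps. The strong Markov property at $\nu_s$ gives
$$
\Pr[\nu_s<\infty,\ E_x]\le\Pr[\nu_s<\infty,\ x\text{ opened at least twice by time }6n].
$$
Since $K\le n$, all such states together contribute at most $n\,d(x)$ to (9). Any other state contributes at most $p(s)$. This proves (8).

*There are such boxes on many scales.* Let $a_j=2^{-j}$. Choose $j_0\ge1$, depending only on $k$, with $\alpha(0.05)\,a_{j_0}\le1$. Let $J=\lfloor\log_2(1/\epsilon)/(2k+2)\rfloor$, and fix $j_0\le j\le J$. Then $a_j^{k+1}\ge\sqrt\epsilon$.

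The points $u$ with $a_j/2\le u^{1/(k-1)}\le a_j$ form an interval of length at least $a_j^{k-1}/2$. By (7), one of them satisfies
$$
\Delta(u)^2+d(x)\le C\epsilon/a_j^{k-1}\le C\sqrt\epsilon\,a_j^2,
$$
where $x=\lfloor Mu\rfloor$, which is at least $1$ for large $M$. Thus $\Delta(u)$, $d(x)$ and $R(2n)/M$ are all at most $C\epsilon^{1/4}a_j$.

For this $u$ and $\tau\ge0.05$, we have $\mathrm{OPT}=\alpha(\tau)u^{1/(k-1)}$. As $N(x,\cdot)$ is nonincreasing, we can compare $N(x,n)$, $N(x,2n)$ and $N(x,5n)$ with the averages of $\tilde N(u,\cdot)$ over $[0.05,0.09]$, $[0.2,0.3]$ and $[0.35,0.45]$, respectively. This gives
$$
N(x,n)\le\alpha(0.05)\,a_j+C\Delta(u),
$$
$$
\Pr[E_x]=N(x,2n)-N(x,5n)\ge\bigl(\alpha(0.3)-\alpha(0.35)\bigr)\frac{a_j}2-C\Delta(u).
$$
For small enough $\epsilon_0$, (8) now yields constants $c_1,C_1>0$, depending only on $k$, with
$$
\sum_{s:\,p(s)<C_1a_j}\frac{p(s)}{a_j}\ge c_1M.
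$$
Sum this over $j_0\le j\le J$. The contribution of one state is a geometric series with ratio $2$ and terms below $C_1$, so it is at most $2C_1$. Hence there are at least $c_1(J-j_0)M/(2C_1)$ states. ∎

## 5 Lower Bounds

We now bound the speed-up from below by analyzing the two algorithms.

### 5.1 A Constant Number of States

**Claim 5.** *For fixed $n\ge2$ and all large $M$, Algorithm 1 satisfies*
$$
\mathbb E[T_x]\le\frac xk\Bigl(2+\ln\frac Mx\Bigr)+\mathrm{err}(x),
$$
*where $\mathrm{err}(x)\ge0$ and $\frac1M\sum_x\mathrm{err}(x)/x\le C/n$. In particular, $\theta_A\le3/k+C/n$.*

*Proof.* Fix $x$. Call the stay in state $i<n$ *phase $i$*, and treat each step in state $n$ as a further phase of its own. Let $q_i$ be the probability that a step in phase $i$ opens $x$.

In phase $i<n$, let $\xi_i$ count the steps up to and including the first one that opens $x$ or changes the state. It is geometric, with mean at most $\min(d_i,1/q_i)$, and is independent of whether this last step opens $x$. For the later phases, $\xi_i=1$.

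So a searcher first opens $x$ at time $\xi_0+\dots+\xi_J$, where the successful phase $J$ can be taken independent of the sequence $(\xi_i)$. Among the $k$ searchers, follow one with the smallest $J$. This choice does not depend on the durations, so
$$
\mathbb E[T_x]\le\sum_{i\ge0}\mathbb E[\xi_i]\,\Pr[J\ge i]^k. \tag{10}
$$

Phase $i<n$ misses $x$ with probability
$$
\frac{1-q_i}{1-q_i+q_id_i}\le\frac1{1+q_id_i}.
$$
If $i\ge1$ and $x\le m_i$, the $k$-th power of this is at most $1/(1+kd_i/m_i)=m_i/m_{i+1}$.

Suppose that $m_{j-1}<x\le m_j$, with $j\ge2$. Then $\Pr[J\ge i]^k\le m_j/m_i$ for $j\le i\le n$. The phases in state $n$ contribute at most $(m_j/M)(1+M/k)$ to (10). Therefore
$$
\mathbb E[T_x]\le m_1+1+\frac{m_j}k\Bigl(2+\sum_{i=j}^{n-1}\Bigl(\frac{m_{i+1}}{m_i}-1\Bigr)\Bigr).
$$
For large $M$, the sum is at most $2\ln(n/j)+O(1/j)\le\ln(M/x)+O(1/j)$. Also $m_j/x\le1+O(1/j)$ and $(m_1+1)/x=O(1/j^2)$. So we may take
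$$
\frac{\mathrm{err}(x)}x=O\Bigl(\frac{1+\ln(n/j)}j\Bigr).
$$
There are $O(Mj/n^2)$ such boxes. Over all $j$, they contribute $O\bigl(n^{-2}\sum_{j\le n}(1+\ln(n/j))\bigr)=O(1/n)$ to the average.

Now suppose that $x\le m_1$, so that $q_0\ge1/(2\sqrt{xm_1})$. Then $\mathbb E[\xi_0]\le2\sqrt{xm_1}$, and phase $0$ misses $x$ with probability at most $2\sqrt{x/m_1}$. By the computation above, the remaining terms of (10) sum to at most this probability times $O(m_1\ln n)$. So $\mathbb E[T_x]=O(\sqrt{xm_1}\ln n)$, and these boxes contribute $O(n^{-2}\ln n)$.

The last assertion follows from $\frac1M\sum_x\ln(M/x)\le1$. ∎

### 5.2 Passing the Barrier

**Claim 6.** *For every sufficiently small fixed $\sigma>0$ and all large $M$,*
$$
\theta(\sigma M,M)\le\frac3k-c\,\sigma\ln^2\frac1\sigma.
$$

*Proof.* Let $b=\sigma/2$ and $m=\lfloor bM\rfloor$. Each searcher scans boxes $1,\dots,m$ in order, and then runs Algorithm 1 on the remaining boxes. For fixed $n$ and large $M$, this takes $m+n+1\le\sigma M$ states.

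The scanned boxes contribute at most $b$ to $\theta_A$. Delaying the others by $m$ steps contributes $b\ln(1/b)+o(1)$. By Claim 5,
$$
\theta_A\le b+b\ln\frac1b+\frac1k\int_0^1\frac v{v+b}\Bigl(2+\ln\frac1v\Bigr)dv+\frac Cn+o(1).
$$
The integral equals
$$
3-b\int_0^1\frac{2+\ln(1/v)}{v+b}\,dv\le3-b\int_b^1\frac{\ln(1/v)}{2v}\,dv=3-\frac b4\ln^2\frac1b.
$$
For small $b$, this saving outweighs the first two terms. Choose $n$ large in terms of $b$. ∎

### 5.3 Reaching the Optimum

We construct the $r$ orders of Algorithm 2. For $1\le j\le r$, let
$$
g_j=\Bigl(\frac jr\Bigr)^k-\Bigl(\frac{j-1}r\Bigr)^k,
$$
which is strictly increasing in $j$. Sort the $rM$ pairs $(x,j)$ by decreasing value of $g_j/x$. Assign time $1$ to the first $r$ pairs, time $2$ to the next $r$, and so on. Write $t(x,j)$ for the time of $(x,j)$.

For each pair, join box $x$ to time $t(x,j)$. This gives an $r$-regular bipartite multigraph. By König's theorem, such a multigraph is a disjoint union of $r$ perfect matchings. These matchings are the $r$ orders.

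**Claim 7.** *Algorithm 2 satisfies $\theta_A\le\theta_r+(1+\ln M)/M$, where*
$$
\theta_r=\frac1r\Bigl(\sum_{i,j}\min(g_i,g_j)+\sum_{j<i}g_j\ln\frac{g_i}{g_j}\Bigr).
$$
*Moreover, $\theta_r-\theta^*$ is $O(r^{-2})$ for $k\ge3$, and $O(r^{-2}\ln(2r))$ for $k=2$.*

*Proof.* The $r$ orders open $x$ at the times $t(x,r)\le\dots\le t(x,1)$. If exactly $\ell$ of these exceed $t$, they are those with $j\le\ell$, and $N(x,t)^k=(\ell/r)^k=g_1+\dots+g_\ell$. Summing over $t$ gives
$$
\mathbb E[T_x]=\sum_jg_j\,t(x,j).
$$
At most $\sum_i\min(M,xg_i/g_j)$ pairs have value at least $g_j/x$. Using $\sum_jg_j=1$,
$$
\frac{\mathbb E[T_x]}x\le\frac1x+\frac1r\sum_{i,j}\min\Bigl(\frac{g_jM}x,\,g_i\Bigr).
$$
Each minimum is nonincreasing in $x$, so its average over $x$ is at most $\int_0^1\min(g_j/u,g_i)\,du$. This integral is $g_i$ for $i\le j$, and $g_j+g_j\ln(g_i/g_j)$ for $i>j$. The first assertion follows. The estimate of $\theta_r$ is in Appendix A.3. ∎

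For $k=r=2$ we get $\theta_r=3/4+(\ln3)/8<0.888$, the example in Section 1.1.

The stored orders can be given a description whose size does not depend on $M$. Split the boxes into equal consecutive blocks $0,1,\dots,\ell$, padding with at most $\ell$ dummy boxes. Scan block $0$, and then scan the other blocks in an order chosen by Algorithm 2 for $\ell$ boxes. If that algorithm finds box $z$ at time $T'_z$, then every $x$ in block $z\ge1$ has $T_x/x\le(1+T'_z)/z$. So for large $M$ we have $\theta_A\le\theta_r+O(\ln(2\ell)/\ell)$, with a table of $r\ell$ entries.

### 5.4 Proofs of the Theorems

*Proof of Theorem 2.* Part 1 follows from Claims 2 and 5, using Section 2.3 for $S<3$. Part 2 follows from Claims 1 and 6. For part 3, apply Claim 4 with $\epsilon=e^{-C\sigma}$ and $C$ large, and Claim 7 with $r=\lfloor\sigma\rfloor$. ∎

*Proof of Theorem 1.* The function $\theta(S,M)$ is nonincreasing in $S$.

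If $S\to\infty$ and $S/M\to0$, then Theorem 2(1) and Claim 1 give $\theta(S,M)\to3/k$. Otherwise, along a subsequence, either $S$ is bounded or $S/M$ is bounded away from $0$. Then part 1 or part 2 of Theorem 2 keeps $\theta(S,M)$ away from $3/k$.

Claim 3 gives $\theta(S,M)\ge\theta^*-o(1)$ for all $S$. So if $S/M\to\infty$, Theorem 2(3) gives convergence to $\theta^*$. If $S/M$ is bounded along a subsequence, Theorem 2(3) rules this out. ∎

## A Appendix

### A.1 Proof of Claim 2

Fix $S$ and $\epsilon>0$, and suppose that $\theta_A\le3/k+\epsilon$. We show that, for large $M$, this forces $\epsilon\ge c/S$. All $o(1)$ terms are uniform over searchers with at most $S$ states.

*The search effort must be nearly deterministic.* Let $e_i=(X_{i-1},X_i)$. For a possible transition $e$, let $q_e(x)$ be the probability of opening $x$ given that $e$ is made. Given the sequence of states, the opened boxes are independent.

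Let $\mu=M^{-1/2}$, and call $x$ *light* if $q_e(x)\le\mu$ for all $e$. At most $S^2\sqrt M$ boxes are not light. So the set $G$ of those $u\in(0,1)$ for which $\lfloor Mu\rfloor$ is a light box has measure $1-o(1)$. Define the random function
$$
Q(u,\tau)=(1+\mu)\,\mathbf 1_G(u)\sum_{i\le M\tau}q_{e_i}(\lfloor Mu\rfloor).
$$
Then $\int_0^1Q\,du\le(1+\mu)\tau$. Since $1-q\ge e^{-(1+\mu)q}$ for $0\le q\le\mu\le1/2$, we have $\tilde N\ge\mathbb E\,e^{-Q}$ on $G$.

Put $\Phi(z)=e^z-1-z$. By (6), on $G$,
$$
\frac{\tilde N^k}u\ge\Psi-\frac k\gamma\,\mathbb E\,Q+kw\,\mathbb E\,\Phi(h-Q).
$$
Both $\Psi$ and $w\Phi(h)\le we^h$ are integrable over $(0,1)\times(0,\infty)$, the latter because $k\ge2$. So their integrals over $u\notin G$ are $o(1)$. From (1) and (5),
$$
k\int_0^\infty\!\!\int_0^1w\,\mathbb E\,\Phi(h-Q)\,du\,d\tau\le\epsilon+o(1).
$$

Let $F(\tau)=\int_{1/2}^1Q\,du$ and $f(\tau)=\int_{1/2}^1h\,du$. Both lie in $[0,2\tau]$. We have $w\ge e^{-k\tau}$ and $\Phi(z)\ge z^2/(2+|z|)$. So, with $\kappa=k+1$, Jensen's inequality gives
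$$
k\int_{1/2}^1w\,\Phi(h-Q)\,du\ge\frac k2e^{-k\tau}\Phi\bigl(2(f-F)\bigr)\ge\frac{ke^{-k\tau}}{1+2\tau}(F-f)^2\ge e^{-\kappa\tau}(F-f)^2.
$$
Hence
$$
\int_0^\infty e^{-\kappa\tau}\,\mathbb E\bigl(F(\tau)-f(\tau)\bigr)^2d\tau\le\epsilon+o(1). \tag{11}
$$
By Jensen's inequality again, $Y=\int_0^\infty\kappa e^{-\kappa\tau}F(\tau)\,d\tau$ has variance at most $\kappa\epsilon+o(1)$.

*Few states force a large variance.* We can write $F(\tau)=\frac1M\sum_{i\le M\tau}\phi(e_i)$ for a function $\phi$ with values in $[0,2]$. With $\lambda=e^{-\kappa/M}$, this gives $Y=\frac1M\sum_{i\ge1}\lambda^i\phi(e_i)$. Let $V(s)\in[0,2/\kappa]$ be the mean of $Y$ for a run from $s$. The martingale
$$
\mathbb E[Y\mid X_0,\dots,X_t]=\frac1M\sum_{i\le t}\lambda^i\phi(e_i)+\lambda^tV(X_t)
$$
has increments $\lambda^t\bigl(V(X_t)-V(X_{t-1})+O(1/M)\bigr)$. These are orthogonal, and $\lambda^t\ge e^{-\kappa}$ for $t\le M$. So
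$$
\mathbb E\sum_{t=1}^M\bigl(V(X_t)-V(X_{t-1})\bigr)^2\le C\epsilon+o(1).
$$
Erasing loops from $X_0,\dots,X_M$ leaves a path from $X_0$ to $X_M$ made of fewer than $S$ of the original steps. By Cauchy–Schwarz, the sum above is at least $(V(X_M)-V(X_0))^2/S$. Therefore
$$
\bigl(\mathbb E\,V(X_M)-\mathbb E\,V(X_0)\bigr)^2\le CS\epsilon+o(1). \tag{12}
$$

It remains to bound the left side from below. With $\bar F=\mathbb E\,F$, the Markov property gives
$$
\mathbb E\,V(X_M)-\mathbb E\,V(X_0)=\int_0^\infty\kappa e^{-\kappa\tau}\bigl(\bar F(1+\tau)-\bar F(1)-\bar F(\tau)\bigr)d\tau.
$$
The function $f$ vanishes on $[0,1/(2k)]$. Its derivative is at most $1/2$, with equality for $\tau\ge1/k$. So the same integral with $f$ in place of $\bar F$ is a positive constant $c_0$.

By (11), $\bar F$ is close to $f$ in the weighted $L^2$ norm. Since $\bar F$ is nondecreasing and $f$ is continuous, $\bar F(1)$ is also close to $f(1)$. So there is $\epsilon_1>0$, depending only on $k$, such that the integral is at least $c_0/2$ when $\epsilon\le\epsilon_1$ and $M$ is large. By (12), $\epsilon\ge\min(\epsilon_1,c/S)$. ∎

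### A.2 Proof of Claim 3

For $a,z\in[0,1]$,
$$
z^k-a^k-ka^{k-1}(z-a)=(z-a)^2\sum_{i=0}^{k-2}(i+1)a^iz^{k-2-i}\ge a^{k-1}(z-a)^2.
$$
Take $a=\mathrm{OPT}(u,\tau)$ and $z=\tilde N(u,\tau)$. If $a<1$, then $a^{k-1}/u=\alpha^{k-1}$. If $a=1$, then $1/u\le\alpha^{k-1}$ and $z^k-a^k\le0$. In both cases,
$$
\frac{\tilde N^k-\mathrm{OPT}^k}u\ge\alpha^{k-1}\Bigl(k(\tilde N-\mathrm{OPT})+(\tilde N-\mathrm{OPT})^2\Bigr). \tag{13}
$$
With $t=\lfloor M\tau\rfloor$, we have $\int_0^1(1-\tilde N)\,du\le(1+t-W(t))/M$. So, by (2),
$$
\int_0^1(\tilde N-\mathrm{OPT})\,du\ge\frac{W(t)-1}M.
$$
Integrate (13) over $0<u<1$ and $1/M\le\tau\le1$, and use (1) and (2). There are two errors, each $O(\ln M/M)$. The first is $\frac kM\int_{1/M}^1\alpha^{k-1}d\tau$. The second is the part of $\theta^*$ that comes from $\tau<1/M$, where $\int_0^1\mathrm{OPT}^k/u\,du=\frac{k-1}k+\ln\frac1{k\tau}$ for $M\ge k$. ∎

### A.3 The Estimate of $\theta_r$

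Since $g_1+\dots+g_\ell=(\ell/r)^k$,
$$
\frac1r\sum_{i,j}\min(g_i,g_j)=\frac1r\Bigl(1+2\sum_{\ell=1}^{r-1}\Bigl(\frac\ell r\Bigr)^k\Bigr)=\frac2{k+1}+O(r^{-2}),
$$
by the trapezoid rule. Writing $\ln(g_i/g_j)$ as a telescoping sum gives
$$
\frac1r\sum_{j<i}g_j\ln\frac{g_i}{g_j}=\sum_{\ell=1}^{r-1}\Bigl(1-\frac\ell r\Bigr)\Bigl(\frac\ell r\Bigr)^k\ln\frac{g_{\ell+1}}{g_\ell}.
$$
The function $\psi(z)=\ln\frac{(1+z)^k-1}{kz}$ is smooth on $[-1,1]$, with $\psi'(0)=(k-1)/2$. Hence
$$
\ln\frac{g_{\ell+1}}{g_\ell}=\psi(1/\ell)-\psi(-1/\ell)=\frac{k-1}\ell+O(\ell^{-3}).
$$
By the trapezoid rule, the main term contributes
$$
(k-1)\int_0^1(1-v)v^{k-1}dv+O(r^{-2})=\frac{k-1}{k(k+1)}+O(r^{-2}).
$$
The error term contributes $O(r^{-k}\sum_{\ell<r}\ell^{k-3})$. This is $O(r^{-2})$ for $k\ge3$, and $O(r^{-2}\ln(2r))$ for $k=2$. Finally,
$$
\frac2{k+1}+\frac{k-1}{k(k+1)}=\theta^*.\qquad∎
$$
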